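# Squared Loss Needs Exponentially More Over-parameterization than Logistic Loss on Classification Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the data are separable by a neural tangent model with margin $\rho$, gradient descent on the logistic loss learns a two-layer network of width polynomial in $1/\rho$. We show that this is a property of the loss function, and we determine which smooth convex losses have it. Every non-increasing loss does. For every other loss, including the squared loss and the logistic loss with label smoothing, minimizing the loss over two-layer networks of subexponential size can give a classification error arbitrarily close to $1/2$, although the labels are noiseless. The size that is necessary and sufficient is $\exp(\tilde\Theta(\rho^{-1}))$ for inputs in the unit ball and $\exp(\tilde\Theta(\rho^{-2/3}))$ for inputs on the unit sphere. These lower bounds allow arbitrary learned features. For the squared loss with tanh or sigmoid activation, we also show that gradient descent can fail at every iteration, before and after interpolation, unless both the width and the sample size are $\exp(\Omega(\rho^{-1/3}))$.

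## 1 Introduction

The first global convergence theorems for two-layer networks in the neural tangent regime treated the squared loss and required very large widths. Nitanda, Chinot and Suzuki (2019) showed that much narrower networks suffice for classification with the logistic loss, provided that a neural tangent model separates the data with a margin $\rho$. Their explanation is geometric. The functional gradient of the logistic loss stays in a cone determined by the labels, so the neural tangent kernel only has to be positive on that cone. The functional gradient of the squared loss can leave the cone.

This explains why one proof technique works for one loss and not for the other. It leaves open whether the squared loss really needs a larger network when the goal is only a small classification error. There is evidence that it might not. The two losses perform comparably in experiments (Hui and Belkin, 2021), they lead to the same solution in some over-parameterized linear models (Muthukumar et al., 2021), and wide networks trained with the squared loss attain fast rates on each fixed separable distribution in a large class (Hu et al., 2022).

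**Our contributions.** We prove that the worst-case gap is exponential and that staying in the cone is exactly the property that avoids it. We determine the required network size up to a logarithmic factor in the exponent. We also prove lower bounds for the actual trajectory of gradient descent, including the regimes in which it learns features or interpolates the sample.

**Theorem 1 (Informal).** *Fix $\epsilon>0$, and consider distributions that a neural tangent model separates with margin $\rho$.*

1. *If the loss is non-increasing, gradient descent attains classification error $\epsilon$ with width, sample size and number of iterations polynomial in $1/\rho$.*
2. *For any other convex loss, loss minimization needs networks of size $\exp(\Omega(\rho^{-q}))$ to attain error $1/2-\epsilon$, and size $\exp(\tilde O(\rho^{-q}))$ suffices for error $\epsilon$. Here $q=1$ in the unit ball and $q=2/3$ on the unit sphere.*
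3. *For the squared loss, all iterates of gradient descent can have error at least $1/2-\epsilon$, unless the width and the sample size are both $\exp(\Omega(\rho^{-1/3}))$.*

Statement 1 follows from the method of Nitanda et al. (2019), and we include it to complete the dichotomy. Statements 2 and 3 are the new results.

**Table 1.** Dependence of the network size on the margin at a fixed classification error.

| | Loss | Activation | Type | Size |
|---|---|---|---|---|
| Nitanda et al. (2019) | logistic | smooth | upper | $\tilde O(\rho^{-2})$ |
| Ji and Telgarsky (2020) | logistic | ReLU | upper | $\tilde O(\rho^{-8})$ |
| Munteanu et al. (2022) | logistic | ReLU | upper | $\tilde O(\rho^{-2})$ |
| Munteanu et al. (2022) | any | ReLU | lower | $\Omega(\rho^{-1})$ |
| **This work**, ball | non-monotone | smooth | both | $\exp(\tilde\Theta(\rho^{-1}))$ |
| **This work**, sphere | non-monotone | smooth | both | $\exp(\tilde\Theta(\rho^{-2/3}))$ |

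**Related work.** Guarantees for the logistic loss under neural tangent separability were sharpened and extended by Ji and Telgarsky (2020), Chen et al. (2021), Munteanu et al. (2022), and Taheri and Thrampoulidis (2024). The lower bounds on classification in this literature are polynomial and do not distinguish between losses.

The closest technique is that of Daniely, Linial and Shalev-Shwartz (2014), who studied agnostic learning of halfspaces with a fixed feature map. We follow their design in three respects. Most of the mass is placed on two unbalanced levels next to the decision boundary. Symmetrization reduces the predictor to a polynomial of low degree. A small additional component keeps that polynomial bounded. Their additional component consists of noisy labels, and their target is a single neuron. In our construction all labels are correct, the features may be learned, and boundedness is enforced by the loss itself. Failures of convex surrogates over linear classes were also shown by Long and Servedio (2010, 2013) and Ben-David et al. (2012).

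**Other related work.** Depth separation theorems show that two-layer networks cannot approximate certain functions in $L_2$, including ball indicators (Eldan and Shamir, 2016; Daniely, 2017; Safran and Shamir, 2017; Safran et al., 2024). Such results alone give no lower bound on classification error. Indeed, our hard distributions are classified accurately by small two-layer networks, and gradient descent on the logistic loss finds them.

Our upper bound uses polynomial approximation of the sign function, as in Shalev-Shwartz et al. (2011), a greedy decomposition in the style of Frieze and Kannan (1999), and the sampling argument of Maurey and Barron (1993). Our treatment of interpolation uses the path-length potential of Oymak and Soltanolkotabi (2019).

## 2 Preliminary

### 2.1 Problem Setting

Let $\nu$ be a distribution of pairs $(x,y)$, where $x$ lies in a Euclidean space of arbitrary dimension and $y\in\{-1,1\}$. Let $\nu_n$ be the empirical distribution of $n$ independent examples $(x_i,y_i)$. For a loss $\phi$ and a predictor $f$, we write
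$$\mathcal L(f)=\mathbb E_\nu[\phi(yf(x))],\qquad \mathcal L_n(f)=\mathbb E_{\nu_n}[\phi(yf(x))],\qquad \mathcal E(f)=\mathbb P_\nu[yf(x)\le0].$$

For gradient descent we use the model of Nitanda et al. (2019). With $\beta\in[0,1)$ and fixed signs $a_r$,
$$f_\Theta(x)=\frac1{m^\beta}\sum_{r=1}^m a_r\sigma(\theta_r^\top x),\qquad \Theta^{(t+1)}=\Theta^{(t)}-\eta\nabla_\Theta\mathcal L_n(f_{\Theta^{(t)}}).$$
We write $f_t=f_{\Theta^{(t)}}$, $V=m^{1-\beta}$, and $\eta=hm^{2\beta-1}$. Throughout, $0<h\le h_0$, where $h_0$ depends only on $\sigma$ and $\phi$ and is fixed in Lemma 1.

### 2.2 Size of a Network

We define the *size* $\mathcal S(f)$ as the infimum of $\sum_r\|\psi_r\|_\infty$ over all finite representations
$$f(x)=\sum_r\psi_r(\theta_r^\top x,\theta_r'^\top x)\qquad(\|x\|\le1)$$
with bounded measurable $\psi_r:\mathbb R^2\to\mathbb R$.

If $\sigma$ is bounded, then $\mathcal S(f_\Theta)\le m^{1-\beta}\|\sigma\|_\infty$ for every $\Theta$. In this case a lower bound on size is a lower bound on width, with no restriction on the trained weights. For a Lipschitz activation such as ReLU, the size is at most polynomial in the width and in the norms of the weights.

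We denote by $\mathcal F_M$ the set of networks $b_0+\sum_{r\le m}a_r\sigma(\theta_r^\top x+b_r)$ with real coefficients whose width and size are both at most $M$. A *$\xi$-minimizer* over $\mathcal F_M$ is an $f\in\mathcal F_M$ with $\mathcal L(f)\le\inf_{\mathcal F_M}\mathcal L+\xi$.

## 3 Brief Review of the Cone Argument

Let $\mu_0$ be the distribution used for initialization. The neural tangent of $x$ is the function $\Psi_x(\theta)=\sigma'(\theta^\top x)x$. It defines the kernel and the tangent models
$$k_{NTK}(x,x')=\langle\Psi_x,\Psi_{x'}\rangle_{L_2(\mu_0)},\qquad F_v(x)=\langle\Psi_x,v\rangle_{L_2(\mu_0)}.$$
The functional gradient of $\mathcal L_n$ has entries $g_i=y_i\phi'(y_if(x_i))$. Suppose that $y_iF_v(x_i)\ge\rho$ and $\|v\|_{L_2(\mu_0)}\le1$. If $\phi'\le0$, then $-g$ lies in the cone $\{(\alpha_iy_i)_i:\alpha_i\ge0\}$, and
$$\Big\|\frac1n\sum_ig_i\Psi_{x_i}\Big\|_{L_2(\mu_0)}\ge-\frac1n\sum_ig_iF_v(x_i)\ge\frac\rho n\sum_i|g_i|.$$
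Thus the gradient cannot be small while many examples are misclassified.

If $\phi'$ is positive somewhere, confidently correct examples contribute with the opposite sign. We will show that they can cancel the signal not only in the direction $v$, but for all two-layer networks of subexponential size.

## 4 Analysis of the Required Over-parameterization

**Assumption 1.**

- **(A1)** $\|x\|\le1$ on the support of $\nu$. The activation $\sigma$ is of class $\mathcal C^2$, is not affine, and satisfies $|\sigma'|\le K_1$ and $|\sigma''(z)|\le K_2/(1+z^2)$.
- **(A2)** $\mu_0=N(0,I)$.
- **(A3)** The width $m$ is even. For $r\le m/2$, the vectors $\theta_r^{(0)}=\theta_{r+m/2}^{(0)}$ are drawn independently from $\mu_0$, and $a_r=-a_{r+m/2}=1$.
- **(A4)** There is a measurable $v$ with $\|v(\theta)\|\le1$ for all $\theta$ such that $yF_v(x)\ge\rho$ on the support of $\nu$.
- **(A5)** The loss $\phi$ is nonnegative, convex and of class $\mathcal C^2$, with $\phi''\le K_3$ and $\phi'(0)<0<\phi''(0)$.

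**Remark.** Condition (A4) is the separability assumption of Nitanda et al. (2019). Condition (A1) covers tanh, sigmoid, softplus, swish and GELU. We call $\phi$ *non-monotone* if $\phi'(\bar z)>0$ for some $\bar z$. Examples are the squared loss $(1-z)^2/2$ and the label-smoothed loss $(1-\alpha)\log(1+e^{-z})+\alpha\log(1+e^z)$ for any fixed $\alpha\in(0,1/2)$.

We take $\epsilon,\delta\in(0,1/2)$. Positive constants $c,C$ may depend on $\sigma$ and $\phi$ and, except in Theorem 2 and Appendix B, on $\epsilon,\delta,\beta$. They never depend on $\rho,m,n,t,h$ or the dimension.

### 4.1 Hard Distributions Satisfying (A4)

Fix $p\in(1/2,1)$, $\omega\in(0,1/4]$ and an integer $d\ge2/\omega^2$. Let $k$ be the largest even integer not exceeding $\omega^2d$. Let $s_1,\dots,s_k$ be the zeros of the Chebyshev polynomial $T_k$, and put $\pi_j=(ks_j)^{-2}$. We have $|s_j|\ge\sin(\pi/(2k))\ge1/k$. Moreover $\sum_j\pi_j=1$, because $\sum_js_j^{-2}=-T_k''(0)/T_k(0)=k^2$.

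Draw a level $s$ according to
$$\mathbb P[s=1/d]=(1-\omega)p,\qquad \mathbb P[s=-1/d]=(1-\omega)(1-p),\qquad \mathbb P[s=s_j]=\omega\pi_j,$$
and set $y=\operatorname{sign}(s)$. Let $u,u'$ be independent uniform unit vectors in $\mathbb R^d$. Put $R_\pm(s)=\sqrt{\frac38(1\pm\ell s)}$, where $\ell\in(0,1/8]$ depends only on $\sigma$. We define three distributions.

- $\nu^B$, in the ball: $x=(\tfrac12,\ R_+(s)u)$.
- $\nu^S$, on the sphere: $x=(\tfrac12,\ R_+(s)u,\ R_-(s)u')$.
- $\nu^P$, a padded version on the sphere: $x=(\zeta x',\sqrt{1-\zeta^2}\,\mathbf e_I)$. Here $(x',y)\sim\nu^S$, $\zeta\in(0,1)$, and $\mathbf e_I$ is an independent, uniformly chosen standard basis vector of $\mathbb R^{n^3}$.

**Proposition 1.** *Suppose (A1) and (A2) hold for $\sigma$ and $\mu_0$. For a suitable $\ell$ and all large $d$, condition (A4) holds for $\nu^B$ with $\rho=cd^{-1}$ and for $\nu^S$ with $\rho=cd^{-3/2}$. If $\sigma$ is tanh or sigmoid and $\zeta$ is a fixed multiple of $d^{-1/2}$, it holds for $\nu^P$ with $\rho=cd^{-3}$.*

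### 4.2 Main Results

Assumption 1 is in force in all the following statements. We begin with the losses whose gradients stay in the cone.

**Theorem 2 (Non-increasing Losses).** *Let $\phi$ be non-increasing. There are constants $C,C'$ such that, if*
$$m\ge\frac{C}{\rho^2}\log\frac{2n}\delta,\qquad m^{1-\beta}\ge\frac C{\rho^2\epsilon},\qquad n\ge\frac{C}{\rho^2\epsilon^4}\log\frac2\delta,\qquad T=\Big\lceil\frac{C'}{h\rho^2\epsilon^2}\Big\rceil,$$
*then $\min_{t<T}\mathcal E(f_t)\le\epsilon$ with probability at least $1-\delta$.*

In the next three theorems, $q=1$ for distributions in the unit ball and $q=2/3$ for distributions on the unit sphere. The first lower bound does not refer to any algorithm.

**Theorem 3 (Exponential Lower Bound).** *Let $\phi$ be non-monotone. There are $c,\xi>0$ such that, for every $\rho\le c$, some distribution of dimension $O(\rho^{-q})$ satisfies (A4) and has the following property. Every $f$ with*
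$$\mathcal S(f)\le\exp(c\rho^{-q})\qquad\text{and}\qquad\mathcal L(f)\le\min_{z\in[-1,1]}\mathcal L(z)+\xi$$
*has $\mathcal E(f)\ge1/2-\epsilon$. In particular, this holds for every $\xi$-minimizer over $\mathcal F_M$ when $1\le M\le\exp(c\rho^{-q})$.*

Here $\mathcal L(z)$ is the loss of the constant predictor $z$. Small accurate classifiers exist by Theorem 2, but all of them have a larger loss than a constant. The next theorem shows that both exponents are optimal.

**Theorem 4 (Matching Upper Bound).** *There are $C,\xi>0$ such that the following holds for every distribution satisfying (A4) with $\rho\le1/2$. If $M\ge\exp(C\rho^{-q}\log(1/\rho))$, then every $\xi$-minimizer over $\mathcal F_M$ has $\mathcal E(f)\le\epsilon$. If $\phi$ is non-increasing, $M\ge\rho^{-C}$ suffices.*

Gradient descent could still pass through a good classifier whose expected loss is poor. We first exclude this for all widths, over a time range proportional to the sample size.

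**Theorem 5 (Failure of Gradient Descent).** *Let $\phi$ be non-monotone. For every $\rho\le c$ there is a distribution satisfying (A4) such that, for all $m,n\ge C$, with probability at least $1-\delta$,*
$$\mathcal E(f_t)\ge\tfrac12-\epsilon\qquad\text{for all } t \text{ with } ht\le c\min\{n,\exp(c\rho^{-q})\}.$$

For the squared loss we remove the restriction on time.

**Theorem 6 (Failure at All Times).** *Let $\phi(z)=(1-z)^2/2$, and let $\sigma$ be tanh or sigmoid. For all $m,n\ge C$ there is a distribution on the unit sphere that satisfies (A4) with*
$$\rho\ge c\,(\log\min\{m,n\})^{-3}$$
*and for which $\inf_{t\ge0}\mathcal E(f_t)\ge1/2-\epsilon$ with probability at least $1-\delta$.*

For example, take $\beta=0$ and $m=n$. With the logistic loss, gradient descent learns every distribution of margin at least $C\sqrt{(\log n)/n}$. With the squared loss, and with the same network, initialization and learning rate, it can fail forever at margin $c(\log n)^{-3}$.

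### 4.3 Proof Idea

Let $\phi$ be non-monotone. Choose $z_*\in(0,1]$ so small that $\phi'<0<\phi''$ on $[-z_*,z_*]$ and
$$p:=\frac{\phi'(-z_*)}{\phi'(z_*)+\phi'(-z_*)}\le\frac12+\frac\epsilon4.$$
We use this $p$ in Section 4.1. The function $\varphi(z)=p\phi(z)+(1-p)\phi(-z)$ is minimized at $z_*$. Set
$$H=\varphi(z_*),\qquad \Delta=\phi(0)-\phi(-z_*)-z_*\phi'(-z_*)>0,\qquad \xi=\Delta\epsilon/4.$$
Let $\tilde\phi$ agree with $\phi$ on $[-\bar z,\bar z]$ and follow its tangent lines outside this interval. Then $\tilde\phi$ is convex and Lipschitz, and $c|z|-C\le\tilde\phi(z)\le\phi(z)$. We write $\tilde{\mathcal L}$ and $\tilde{\mathcal L}_n$ for the corresponding risks.

The average of a small network over the level $s$ is almost a polynomial in $s$ of degree $k$. Such a polynomial can change appreciably between $-1/d$ and $1/d$ only if it is very large at the levels $s_j$. A non-monotone loss penalizes large values even when their signs are correct. This gives a trade-off between loss and error.

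**Proposition 2.** *Let $\omega$ be a sufficiently small constant. Under each of $\nu^B,\nu^S,\nu^P$, we have $\mathcal L(z_*)\le H+\xi$, and every $f$ with $\mathcal S(f)\le\omega2^k$ satisfies*
$$\tilde{\mathcal L}(f)+\Delta\,\mathcal E(f)\ge H+\Delta(1-p)-\xi.\tag{1}$$
*In particular, for such $f$, $\tilde{\mathcal L}(f)\le H+2\xi$ implies $\mathcal E(f)\ge1/2-\epsilon$.*

On these distributions the kernel is nearly constant. Gradient descent therefore begins by learning the constant $z_*$.

**Proposition 3.** *There are constants $\tau,\alpha>0$, independent of $\nu$, with the following property. Suppose that $0<\kappa\le K_1^2$ and*
$$|\mathbb P_\nu[y=1]-p|\le\alpha,\qquad\|k_{NTK}-\kappa\|_{L_2(\nu\otimes\nu)}\le\alpha\kappa,\qquad\min\{V,n\}\ge(\alpha\kappa)^{-2}.$$
*Let $t_0=\lceil\tau/(h\kappa)\rceil$. With probability at least $1-\delta/3$, we have $\mathcal E(f_t)\ge1/2-\epsilon$ for all $t\le t_0$, and $\mathcal L_n(f_{t_0})\le H+\xi$.*

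After time $t_0$ the training loss keeps decreasing, so Proposition 2 applies as long as the training loss controls the expected loss. This gives Theorem 5, and it gives Theorem 6 when $n$ is large relative to $m$.

In the remaining case we use $\nu^P$, under which each example has a private coordinate. The network interpolates the sample through these coordinates. We show that resetting the private weights raises the training loss only to about $H$, at every later time. The reset network generalizes in loss, so Proposition 2 applies to it, and it agrees with $f_t$ on almost all test points.

## 5 Conclusion

Among the losses satisfying (A5), minimization over two-layer networks of polynomial size succeeds on all neural-tangent-separable distributions if and only if the loss is non-increasing. The cone condition of Nitanda et al. (2019) is therefore necessary as well as sufficient, and violating it has an exponential cost.

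Some questions remain. Theorem 4 concerns minimizers and does not say that gradient descent finds them. In Theorem 6 the distribution depends on $(m,n)$, its dimension can be of order $n^3$, and we do not claim that the exponent is optimal. For unbounded activations, Theorem 3 leaves open narrow networks with exponentially large weights. Larger learning rates and deeper networks are also outside our analysis.

# Appendix

## A Margins of the Hard Distributions

*Proof of Proposition 1.* Let $Z$ be a standard normal variable, and let $\theta_0$ be the first coordinate of $\theta$. We use the fact that convolution with a Gaussian density is injective on bounded continuous functions.

**The ball.** Put $G(b,\lambda)=\mathbb E\sigma'(b/2+\sqrt\lambda Z)$, so that $\partial_\lambda G=2\partial_b^2G$. By (A1), $G(\cdot,3/8)$ is bounded, is not constant, and has limits at $\pm\infty$. No solution of $g''=\text{const}\cdot g$ has all three properties. Hence $G(\cdot,3/8)$ and $\partial_\lambda G(\cdot,3/8)$ are linearly independent.

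By $L_1$–$L_\infty$ duality, there is a function $w$ with $|w|\le1$ such that $\Phi(\lambda)=\mathbb E[w(\theta_0)G(\theta_0,\lambda)]$ satisfies $\Phi(3/8)=0<\Phi'(3/8)$. Choose $\ell$ so that $\Phi'\ge c$ on $\frac38[1-\ell,1+\ell]$. For $v(\theta)=(w(\theta_0),0)$ we obtain
$$yF_v(x)=\tfrac y2\Phi(R_+(s)^2)\ge c|s|\ge c/d.$$

**The sphere.** We treat $\nu^S$ as the case $\zeta=1$. The first coordinate of $x$ is $x_0=\zeta/2$. Let $x_u,\theta_u$ denote the blocks corresponding to $u$. For $j=1,2$, put
$$G_j(b)=\mathbb E\sigma^{(j)}\Big(x_0b+\sqrt{1-x_0^2}\,Z\Big),\qquad A_j=\mathbb E|G_j(\theta_0)|>0,$$
and define
$$v(\theta)=\Big(-\frac{3\zeta A_2}{4A_1}\operatorname{sign}G_1(\theta_0),\ \ \theta_u\operatorname{sign}G_2(\theta_0),\ \ 0\Big).$$
Since $\|x\|=1$, Gaussian integration by parts gives
$$F_v(x)=A_2\big(\|x_u\|^2-\tfrac38\zeta^2\big)=\tfrac38A_2\zeta^2\ell s.$$
Replace $\theta_u$ in the definition of $v$ by $\theta_u\mathbf 1[\|\theta_u\|\le2\sqrt d]$. The discarded event has probability at most $e^{-d/2}$, so $F_v$ changes by at most $K_1e^{-d/4}$. Provided that $A_1\ge c$, dividing $v$ by $C\sqrt d$ now gives (A4) with
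$$\rho\ge cd^{-1/2}\big(A_2\zeta^2/d-Ce^{-d/4}\big).$$
For $\zeta=1$, both $A_j$ are constants, and $\rho\ge cd^{-3/2}$.

For tanh and sigmoid, $A_1=\mathbb E\sigma'(Z)$ for every $\zeta$. Since $\sigma''$ is odd, $G_2(b)/x_0\to b\,\mathbb E\sigma'''(Z)$ as $\zeta\to0$, and $\mathbb E\sigma'''(Z)=\mathbb E[Z\sigma''(Z)]<0$. Fatou's lemma gives $A_2\ge c\zeta$ for small $\zeta$. Thus $\rho\ge c\zeta^3d^{-3/2}\ge cd^{-3}$. ∎

## B Auxiliary Results

We rescale the parameters as $W=m^{1/2-\beta}\Theta$. Gradient descent becomes $W_{t+1}=W_t-h\nabla\mathcal L_n(W_t)$. Direct differentiation, $f_{W_0}=0$ and the Cauchy–Schwarz inequality give
$$\|\nabla f_W(x)\|\le K_1,\qquad\|\nabla^2f_W(x)\|\le K_2/V,\qquad\mathcal S(f_W)\le K_1\|W-W_0\|.\tag{2}$$
For the last bound, we regard $\sigma(\theta_r^\top x)-\sigma(\theta_r^{(0)\top}x)$ as one unit. Let $\Sigma=\frac1n\sum_ix_ix_i^\top$, so that $\|\Sigma\|\le1$.

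**Lemma 1 (Descent).** *There is $h_0\in(0,(K_1^2K_3)^{-1}]$, depending only on $\sigma$ and $\phi$, such that for $h\le h_0$,*
$$\mathcal L_n(W_{t+1})\le\mathcal L_n(W_t)-h\Big(1-\frac{\|\Sigma\|+1/V}4\Big)\|\nabla\mathcal L_n(W_t)\|^2.$$
*Consequently, $h\sum_t\|\nabla\mathcal L_n(W_t)\|^2\le2\phi(0)$ and $\|W_t-W_0\|\le\sqrt{2\phi(0)ht}$.*

*Proof.* Nonnegativity and smoothness give $\phi'^2\le2K_3\phi$. Moreover, $\|\frac1n\sum_i\nabla f_W(x_i)\nabla f_W(x_i)^\top\|\le K_1^2\|\Sigma\|$. Hence there is a constant $C_0$ such that $\|\nabla^2\mathcal L_n\|\le C_0(\|\Sigma\|+1/V)$ on $\{\mathcal L_n<\phi(0)+1\}$.

Take $h_0\le1/(2C_0)$. Up to the first exit from this set, Taylor's theorem bounds the loss along a step by its starting value. No exit therefore occurs, and the stated inequality follows. Summation and Cauchy–Schwarz give the two consequences. ∎

We use the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12). For independent random signs $\varepsilon_i$, $1$-Lipschitz maps $\psi_i$ with $\psi_i(0)=0$, a bounded set $A\subset\mathbb R^n$, and $j\ge1$, it gives
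$$\mathbb E\sup_{a\in A}\Big|\sum_i\varepsilon_i\psi_i(a_i)\Big|^j\le2^j\,\mathbb E\sup_{a\in A}\Big|\sum_i\varepsilon_ia_i\Big|^j.$$

**Lemma 2 (Uniform Convergence).** *Let $\Pi$ be an orthogonal projection with $\|\Pi x\|\le\zeta$ on the support of $\nu$. Let $\Omega$ consist of all $W$ such that $\|W-W_0\|\le R$ and every $\theta_r-\theta_r^{(0)}$ lies in the range of $\Pi$. For any $1$-Lipschitz $\psi$, with probability at least $1-\delta$,*
$$\sup_{W\in\Omega}\big|(\mathbb E_\nu-\mathbb E_{\nu_n})\psi(yf_W(x))\big|\le C\zeta R\sqrt{\log(2/\delta)/n}.$$

*Proof.* Condition on $W_0$. We have $|f_W|\le K_1\zeta R$ on $\Omega$. By bounded differences, symmetrization and contraction, it suffices to prove
$$\mathbb E\sup_{W\in\Omega}\Big|\frac1n\sum_i\varepsilon_if_W(x_i)\Big|\le C\zeta R/\sqrt n.$$
Define
$$Z_r(a)=\sup_{\|w\|\le a}\Big|\frac1n\sum_i\varepsilon_i\big[\sigma(\theta_r^{(0)\top}x_i+w^\top\Pi x_i)-\sigma(\theta_r^{(0)\top}x_i)\big]\Big|.$$
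Contraction gives $\mathbb EZ_r(a)^4\le C\zeta^4a^4/n^2$. Put $R_0=R/V$ and $\lambda=\zeta R_0/\sqrt n$. By considering the smallest $j\ge0$ with $a\le2^jR_0$, we see that
$$Z_r(a)\le\lambda\Big(1+\frac{4a^2}{R_0^2}\Big)+Y_r,\qquad Y_r=\sum_{j\ge0}\big(Z_r(2^jR_0)-4^j\lambda\big)_+.$$
Since $(z-b)_+\le z^4/b^3$ for $z,b>0$, we get $\mathbb EY_r\le C\lambda\sum_j4^{-j}\le C\lambda$.

On $\Omega$ we have $\frac1m\sum_r\|\theta_r-\theta_r^{(0)}\|^2\le R_0^2$. The supremum to be bounded is therefore at most $V(5\lambda+\frac1m\sum_rY_r)$, whose expectation is at most $CV\lambda=C\zeta R/\sqrt n$. ∎

## C Proofs of Main Results

*Proof of Theorem 2.* We follow Nitanda et al. (2019). Let $\bar W=(a_rv(\theta_r^{(0)})/\sqrt m)_r$, so that $\|\bar W\|\le1$. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $y_i\nabla f_{W_0}(x_i)^\top\bar W\ge\rho/2$ for all $i$.

For $t\le T$, Lemma 1 gives $\|W_t-W_0\|=O(1/(\rho\epsilon))$. By (2) and the condition on $V=m^{1-\beta}$, it follows that $y_i\nabla f_{W_t}(x_i)^\top\bar W\ge\rho/4$. Since $\phi'\le0$,
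$$\|\nabla\mathcal L_n(W_t)\|\ge\frac\rho4\,\mathbb E_{\nu_n}|\phi'(yf_t(x))|.$$
By Lemma 1, the empirical mean on the right is at most $|\phi'(0)|\epsilon/2$ for some $t<T$, if $C'$ is large enough. The function $|\phi'|$ is Lipschitz and dominates $|\phi'(0)|\mathbf 1[z\le0]$. Lemma 2 with $\Pi=I$ finishes the proof. ∎

*Proof of Theorem 3.* Use $\nu^B$ or $\nu^S$ with $d=\lfloor c\rho^{-q}\rfloor$. Proposition 1 gives (A4). For small $\rho$ we have $\omega2^k\ge\exp(c\rho^{-q})$, after decreasing $c$. Any $f$ as in the theorem satisfies $\tilde{\mathcal L}(f)\le\mathcal L(z_*)+\xi\le H+2\xi$, so Proposition 2 applies. ∎

*Proof of Theorem 5.* We use the same distributions and first check the hypotheses of Proposition 3. The kernel is a bounded continuous function of the Gram matrix of its two arguments. For independent points on the levels $\pm1/d$, this matrix converges in probability as $d\to\infty$. The limit has off-diagonal entries $1/4$ and diagonal entries $1/4+\lambda$, where $\lambda=3/8$ for $\nu^B$ and $\lambda=3/4$ for $\nu^S$. The corresponding kernel value is
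$$\kappa=\tfrac14\,\mathbb E_{\theta_0}\big[\big(\mathbb E_Z\sigma'(\theta_0/2+\sqrt\lambda Z)\big)^2\big]>0.$$
Thus $\|k_{NTK}-\kappa\|_{L_2(\nu\otimes\nu)}\le C\sqrt\omega+o(1)$ with $C$ independent of $\omega$. Also $|\mathbb P_\nu[y=1]-p|\le\omega$. Proposition 3 therefore applies when $\omega$ is a small enough constant and $d,m,n$ are large. It covers all $t\le t_0$.

For $t\ge t_0$ with $ht\le cn$, Lemmas 1 and 2 give, uniformly in $t$,
$$\tilde{\mathcal L}(f_t)\le\tilde{\mathcal L}_n(f_t)+\xi\le\mathcal L_n(f_{t_0})+\xi\le H+2\xi.$$
By (2), $\mathcal S(f_t)\le C\sqrt{ht}\le\omega2^k$ in the stated range. Proposition 2 completes the proof. ∎

*Proof of Theorem 6.* Fix $\omega$ as in the previous proof. Put $N=\min\{m,n\}$ and $d=\lceil3\omega^{-2}\log N\rceil$, so that $\omega2^k\ge N$ for large $N$. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $t$. Let $C_1\ge1$ be a large constant.

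**Case 1: $n\ge C_1V^2d$.** Use $\nu^S$, whose margin is at least $cd^{-3/2}$. Since
$$\sigma(z)=\sigma(-\infty)+\int\sigma'(b)\mathbf 1[z>b]\,db\qquad\text{and}\qquad\sum_ra_r=0,$$
every $f_W/(2V)$ is a signed mixture, of mass at most one, of indicators of halfspaces in $\mathbb R^{2d+1}$. Halfspaces have VC dimension $O(d)$, and hence Rademacher complexity $O(\sqrt{d/n})$ (Vershynin, 2018, Section 8.3).

By symmetrization, contraction and Markov's inequality, with probability at least $1-\delta/3$,
$$\sup_W|\tilde{\mathcal L}(f_W)-\tilde{\mathcal L}_n(f_W)|\le CV\sqrt{d/n}\le\xi,$$
where the last inequality determines $C_1$. Moreover, $\mathcal S(f_W)\le V\le N$ for every $W$. The proof of Theorem 5 now applies to all $t$.

**Case 2: $n<C_1V^2d$.** Use $\nu^P$ with $\zeta=c_1/\sqrt d$, whose margin is at least $cd^{-3}$. We will choose a small constant $\gamma\in(0,1/2)$ and then a small $c_1$.

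*Step 1: the initial phase.* Put $\kappa=\zeta^2(\mathbb E\sigma'(Z))^2/4$. For two independent inputs with different indices $I$, the ratio $k_{NTK}/\kappa$ is bounded and tends to $1$ in probability. The indices coincide with probability $n^{-3}=o(\kappa^2)$. Since $1/\kappa=O(\log N)$ and $\min\{V,n\}\ge N^{1-\beta}$, Proposition 3 applies. It covers $t\le t_0$, and Lemma 1 gives
$$\|W_{t_0}-W_0\|\le C/\zeta=o(\sqrt n).\tag{3}$$

*Step 2: a region with controlled gradients.* With probability at least $1-1/n$, the indices $I_1,\dots,I_n$ of the sample are distinct. In that case $\|\Sigma\|\le\zeta^2+1/n$. Let $W^{\rm sh}$ be the block of weights on the first $2d+1$ coordinates. Let $U_i\in\mathbb R^m$ be the weights on the coordinate $I_i$. All other weights never move, and $f_W(x_i)$ depends only on $W^{\rm sh}$ and $U_i$. Define
$$\Lambda_i(W)=\|\nabla_{U_i}f_W(x_i)\|=\Big(\frac{1-\zeta^2}m\sum_r\sigma'(\theta_r^\top x_i)^2\Big)^{1/2},\qquad\Lambda=\big(\mathbb E[\sigma'(Z)^2]\big)^{1/2}.$$
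For large $N$ we have $n\le m^3$. Hoeffding's inequality therefore gives $\max_i|\Lambda_i(W_0)/\Lambda-1|\le\gamma/2$ with probability $1-o(1)$. Since $\sigma'$ is $K_2$-Lipschitz, we then have $|\Lambda_i/\Lambda-1|\le\gamma$ for all $i$ on the convex set
$$\mathcal C=\Big\{W:\ \zeta\|W^{\rm sh}-W_0^{\rm sh}\|+\max_i\|U_i-U_{i,0}\|\le\frac{\gamma\Lambda V}{2K_2}\Big\}.$$

*Step 3: the iterates never leave $\mathcal C$.* Let $e_{t,i}=f_t(x_i)-y_i$, and let $\|\cdot\|_n$ denote the $L_2(\nu_n)$ norm. If $W_t\in\mathcal C$, the private blocks alone give
$$\|\nabla\mathcal L_n(W_t)\|\ge(1-\gamma)\Lambda\|e_t\|_n/\sqrt n.$$
Since $\|\Sigma\|+1/V=o(1)$, Lemma 1 gives
$$\|e_t\|_n(\|e_t\|_n-\|e_{t+1}\|_n)\ge\mathcal L_n(W_t)-\mathcal L_n(W_{t+1})\ge(1-\gamma)h\|\nabla\mathcal L_n(W_t)\|^2.$$
Combining the two inequalities,
$$\|e_t\|_n-\|e_{t+1}\|_n\ge(1-\gamma)^2\frac\Lambda{\sqrt n}\|W_{t+1}-W_t\|.\tag{4}$$

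We also need a bound for each example. The update of $U_i$ has length $h\Lambda_i|e_{t,i}|/n$. By (2), this update alone changes $e_{t,i}$ to $(1-h\Lambda_i^2/n)e_{t,i}$, up to a remainder of at most $\frac{K_2}{2V}(h\Lambda_ie_{t,i}/n)^2$. Because $|e_{t,i}|\le2V$, the remainder is at most $h\Lambda_i^2|e_{t,i}|/(2n)$ for large $n$. Adding the effect of the shared block yields
$$|e_{t+1,i}|\le|e_{t,i}|-\frac\Lambda4\|U_{i,t+1}-U_{i,t}\|+K_1\zeta\|W_{t+1}-W_t\|.\tag{5}$$

Suppose that $W_0,\dots,W_t\in\mathcal C$. Since $|e_{0,i}|=1$, summing (4) bounds the length of the path up to $W_{t+1}$ by $4\sqrt n/\Lambda$. Summing (5) then gives
$$\zeta\|W^{\rm sh}_{t+1}-W_0^{\rm sh}\|+\max_i\|U_{i,t+1}-U_{i,0}\|\le C(1+\zeta\sqrt n)\le C+Cc_1\sqrt{C_1}\,V,$$
where $C$ depends only on $\sigma$. If $c_1$ is small in terms of $\gamma$ and $N$ is large, then $W_{t+1}\in\mathcal C$. By induction, (4) holds for all $t$.

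*Step 4: resetting the private weights.* Let $\tilde f_t$ be the network obtained from $f_t$ by returning every $U_i$ to $U_{i,0}$. The segment between the two parameter vectors lies in $\mathcal C$. Hence, for $t\ge t_0$, (3) and (4) give
$$\|\tilde f_t-f_t\|_n\le(1+\gamma)\frac\Lambda{\sqrt n}\|W_t-W_0\|\le\frac{1+\gamma}{(1-\gamma)^2}\big(\|e_{t_0}\|_n-\|e_t\|_n\big)+o(1).$$
By the triangle inequality, $\|\tilde f_t-y\|_n\le\|e_{t_0}\|_n+C\gamma+o(1)$ with an absolute constant $C$. We choose $\gamma$ so that, for large $N$, this implies $\mathcal L_n(\tilde f_t)\le H+3\xi/2$.

Apply Lemma 2 with $\Pi$ the projection onto the shared coordinates and $R=4\sqrt n/\Lambda$. With probability at least $1-\delta/3$, for all $t\ge t_0$,
$$\tilde{\mathcal L}(\tilde f_t)\le\mathcal L_n(\tilde f_t)+C\zeta\le H+2\xi.$$
Moreover, $\mathcal S(\tilde f_t)\le\min\{V,C\sqrt n\}\le N$. Proposition 2 gives $\mathcal E(\tilde f_t)\ge1/2-\epsilon$.

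Finally, $f_t$ and $\tilde f_t$ agree on a test point unless its index occurs in the sample, which has probability at most $n^{-2}$. Running the argument with $\epsilon/2$ in place of $\epsilon$ finishes the proof. ∎

## D Proofs for the Lower Bounds

### D.1 Proof of Proposition 2

For $\nu^B$ or $\nu^S$ and any $s\in[-1,1]$, let $\bar f(s)$ be the average of $f(x)$ over $u,u'$ at the level $s$.

**Lemma 3.** *There is a polynomial $P$ of degree at most $k$ with $\sup_{[-1,1]}|\bar f-P|\le7\cdot2^{-k}\mathcal S(f)$.*

*Proof.* By linearity, it suffices to treat one unit $f(x)=\psi(\theta^\top x,\theta'^\top x)$ with $|\psi|\le1$. It depends on $u$ and $u'$ only through their projections onto two fixed planes. A planar projection of $\sqrt\lambda\,u$ has the density
$$g_\lambda(w)=\frac{d-2}{2\pi\lambda}\Big(1-\frac{\|w\|^2}\lambda\Big)_+^{(d-4)/2},\qquad w\in\mathbb R^2.$$
Thus
$$\bar f(s)=\iint\psi_0(w,w')\,g_{1+\ell s}(w)\,g_{1-\ell s}(w')\,dw\,dw'$$
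for a function $\psi_0$ that is bounded by $1$ and does not depend on $s$.

Let $A(s)$ be the same integral restricted to $\|w\|,\|w'\|\le1/2$. For real $\lambda\in[3/4,5/4]$, the mass of $g_\lambda$ outside this disc is $(1-\frac1{4\lambda})^{(d-2)/2}\le(4/5)^{(d-2)/2}$. Since $d\ge16k$, it follows that $|\bar f-A|\le\frac52\,2^{-k}$ on $[-1,1]$.

For $\|w\|\le1/2$, the function $\lambda\mapsto g_\lambda(w)$ extends holomorphically to $|\lambda-1|\le1/4$. There we have $|1/\lambda-1|\le1/3$, and so
$$\big|1-\|w\|^2/\lambda\big|\le1-\tfrac23\|w\|^2,\qquad|g_\lambda(w)|\le2g_{3/2}(w).$$
Since $\ell\le1/8$, the function $A$ is holomorphic and bounded by $4$ on $|s|\le2$. By Cauchy's estimates, its Taylor polynomial of degree $k$ has error at most $4\cdot2^{-k}$ on $[-1,1]$. ∎

**Lemma 4.** *Every polynomial $P$ of degree at most $k$ satisfies*
$$|P(1/d)-P(-1/d)|\le\frac{4k}d\sum_j\pi_j|P(s_j)|.$$

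*Proof.* The polynomial $Q(s)=(P(s)-P(-s))/s$ has degree less than $k$. Lagrange interpolation gives
$$Q(1/d)=\sum_jQ(s_j)\frac{T_k(1/d)}{T_k'(s_j)(1/d-s_j)}.$$
Here $|T_k(1/d)|\le1$, $|T_k'(s_j)|\ge k$, and $|1/d-s_j|\ge|s_j|/2$. The nodes are symmetric about zero, so
$$|Q(1/d)|\le\frac4k\sum_j\frac{|P(s_j)|}{s_j^2}=4k\sum_j\pi_j|P(s_j)|.\qquad∎$$

*Proof of Proposition 2.* Constants in this proof do not depend on $\omega$. Clearly $\mathcal L(z_*)\le H+C\omega$. Consider $\nu^B$ or $\nu^S$, and put $B=\sum_j\pi_j|\bar f(s_j)|$. Lemmas 3 and 4 give
$$|\bar f(1/d)-\bar f(-1/d)|\le4\omega^2B+21\omega.\tag{6}$$
Convexity gives, for every $z$,
$$\tilde\phi(z)\ge\phi(z_*)+\phi'(z_*)(z-z_*),$$
$$\tilde\phi(-z)\ge\phi(-z_*)+\phi'(-z_*)(z_*-z)+\Delta\mathbf 1[z<0].$$
The second inequality holds because the gap between $\tilde\phi$ and its tangent at $-z_*$ is non-decreasing to the right of $-z_*$ and equals $\Delta$ at zero.

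By the choice of $p$, the numbers $-p\phi'(z_*)$ and $-(1-p)\phi'(-z_*)$ are equal; call their common value $\lambda>0$. We apply the two inequalities on the levels $\pm1/d$, and $\tilde\phi(z)\ge c|z|-C$ on the levels $s_j$. This yields
$$\tilde{\mathcal L}(f)\ge(1-\omega)\Big[H-\lambda\big(\bar f(1/d)-\bar f(-1/d)\big)\Big]+\Delta\,\mathbb P[s=-1/d,\ f(x)<0]+\omega(cB-C).$$
Insert (6). If $4\lambda\omega\le c$, the total coefficient of $B$ is nonnegative. The probability in the display is at least $1-p-\omega-\mathcal E(f)$. Therefore
$$\tilde{\mathcal L}(f)+\Delta\mathcal E(f)\ge H+\Delta(1-p)-C\omega,$$
which is (1) once $C\omega\le\xi$.

For $\nu^P$, fix $I$ and regard $f$ as a function of $x'$. This does not increase its size, so (1) holds conditionally on $I$, and we average over $I$. The last assertion follows from $1-p-3\xi/\Delta\ge1/2-\epsilon$. ∎

### D.2 Proof of Proposition 3

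*Proof.* We compare $f_t$ with the scalar iteration $z_0=0$, $z_{t+1}=z_t-h\kappa\varphi'(z_t)$. Since $h\kappa K_3\le1$, the sequence increases within $[0,z_*]$, and the usual bound for smooth convex functions gives $\varphi(z_t)-H\le z_*^2/(2h\kappa t)$. Take $\tau=z_*^2/\xi$, so that $\varphi(z_{t_0})\le H+\xi/2$. We have $\varphi'\le-c$ on $[0,z_*/2]$ and $h\kappa t_0\le C$. Hence
$$z_t\ge c\,h\kappa t\qquad(t\le t_0).\tag{7}$$

The network satisfies the exact recursion
$$f_{t+1}(x)=f_t(x)-\frac hn\sum_i\mathcal K_t(x,x_i)\,g_{t,i},$$
where $g_{t,i}=y_i\phi'(y_if_t(x_i))$ and
$$\mathcal K_t(x,x')=\int_0^1\nabla f_{W_t+\lambda(W_{t+1}-W_t)}(x)^\top\nabla f_{W_t}(x')\,d\lambda.$$

Let $\bar\nu=(\nu+\nu_n)/2$ and $\mathcal K(x,x')=\nabla f_{W_0}(x)^\top\nabla f_{W_0}(x')$. The kernel $\mathcal K$ is an average of $m/2$ independent bounded terms with mean $k_{NTK}$. Therefore
$$\mathbb E\|\mathcal K-\kappa\|_{L_2(\bar\nu\otimes\nu_n)}^2\le C(\alpha^2\kappa^2+1/m+1/n)\le C\alpha^2\kappa^2,$$
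where the term $1/n$ accounts for the diagonal. By Markov's inequality, with probability at least $1-\delta/3$, this norm is at most $C\alpha\kappa$ and $|\mathbb P_{\nu_n}[y=1]-p|\le C\alpha$. We work on this event.

For $t<t_0$, (2) and Lemma 1 give $|\mathcal K_t-\mathcal K|\le C\kappa^{-1/2}/V\le C\alpha\kappa$. They also give $\frac1n\sum_ig_{t,i}^2\le2K_3\phi(0)$. Put $r_t=\|f_t-z_t\|_{L_2(\bar\nu)}$. Since $\phi'$ is Lipschitz,
$$\Big|\frac1n\sum_ig_{t,i}-\varphi'(z_t)\Big|\le C(r_t+\alpha).$$
Subtracting the two recursions yields $r_{t+1}\le(1+Ch\kappa)r_t+C\alpha h\kappa$. As $r_0=0$ and $h\kappa t_0\le C$, we obtain $r_t\le C\alpha h\kappa t$ for $t\le t_0$.

By (7) and Chebyshev's inequality, $\mathbb P_\nu[f_t(x)\le0]\le C\alpha^2$ for $1\le t\le t_0$. Thus $\mathcal E(f_t)\ge1-p-\alpha-C\alpha^2$ for these $t$, while $\mathcal E(f_0)=1$. Smoothness of $\phi$ also gives $\mathcal L_n(f_{t_0})\le\varphi(z_{t_0})+C\alpha$. None of the constants depends on $\alpha\le1$, so both claims follow by taking $\alpha$ small. ∎

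## E Proofs for the Upper Bound

For a function $g$ on the unit ball, define
$$\mathcal N(g)=\inf_\mu\ \sup_{\|x\|\le1}\int(1+|w^\top x|)\,d|\mu|(w),$$
where the infimum is over complex measures $\mu$ with $g(x)=\int e^{iw^\top x}d\mu(w)$ on the ball. This quantity is subadditive. It is also submultiplicative, because $1+|a+b|\le(1+|a|)(1+|b|)$.

We use Jackson's theorem in two forms. An $L$-Lipschitz function on $[-R,R]$ is uniformly within $CLR/j$ of an algebraic polynomial of degree $j$. Its $4R$-periodic extension by reflection is uniformly within $CLR/j$ of a trigonometric polynomial of degree $j$.

If $P$ has degree $j$ and $|P|\le2$ on $[-R,R]$, its Chebyshev coefficients on this interval are at most $4$ in absolute value. The three-term recurrence then gives
$$\mathcal N(P\circ g)\le4(j+1)\big(1+2\mathcal N(g)/R\big)^j.\tag{8}$$

**Lemma 5.** *If $\|v\|_{L_2(\mu_0)}\le1$ and $0<\gamma<1$, there is a real function $g$ with $|g-F_v|\le\gamma$ on the unit ball and $\mathcal N(g)\le C\gamma^{-C}$.*

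*Proof.* By Jackson's theorem, choose trigonometric polynomials $Q_1,Q_2$ such that $Q_1$ is within $\gamma$ of $\sigma'$ on $[-1/\gamma,1/\gamma]$ and $Q_2$ is within $\gamma$ of the identity on $[-1,1]$. Both are bounded by $C$ on the real line, and their degrees and frequencies are at most $C\gamma^{-2}$. Write $v=\|v\|\hat v$ with unit vectors $\hat v(\theta)$, and set
$$g(x)=\mathbb E_\theta\big[\|v(\theta)\|\,Q_1(\theta^\top x)\,Q_2(\hat v(\theta)^\top x)\big].$$
Then $|g-F_v|\le C\gamma+C\,\mathbb P[|\theta^\top x|>1/\gamma]^{1/2}\le C\gamma$. Expanding $Q_1,Q_2$ and using $\mathbb E[\|v(\theta)\|(1+|\theta^\top x|)]\le2$ gives the bound on $\mathcal N(g)$. Finally, rescale $\gamma$. ∎

**Lemma 6.** *Let $g$ be real with $\mathcal N(g)\le B$, where $B\ge1$, and let $0<\gamma<1$. For every $\nu$ there is $f\in\mathcal F_M$ with $M\le C(B/\gamma)^C$ and $\|f-g\|_{L_2(\nu)}\le\gamma$.*

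*Proof.* The function $\psi(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$ is the convolution of $\sigma''$ with a triangular kernel. Thus $|\psi(z)|\le C/(1+z^2)$. Its Fourier transform is the product of a nonzero continuous function and a function that is nonzero almost everywhere. Hence $\hat\psi(\lambda)\ne0$ for some $\lambda\ne0$, and
$$e^{iz}=\hat\psi(\lambda)^{-1}\int\psi(z/\lambda-b)\,e^{i\lambda b}\,db.$$
Restricting this integral to $|b|\le R$ causes an error of at most $C(1+|z|)/R$.

Take $R=CB/\gamma$, insert the restricted integral in a representation of $g$, and take real parts. Then $g$ is uniformly within $\gamma/2$ of a signed mixture of the functions $\psi(w^\top x/\lambda-b)$, with total mass at most $CBR$. The average of $O((BR/\gamma)^2)$ independent samples from this mixture has expected squared $L_2(\nu)$ error at most $\gamma^2/4$. Each sample consists of three $\sigma$-units, and the average has size at most $CBR$. ∎

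*Proof of Theorem 4.* Let $\phi_{\inf}=\inf\phi$, and in this proof let $\xi=\epsilon(\phi(0)-\phi_{\inf})/2$. Every $f$ satisfies
$$\mathcal L(f)\ge\phi_{\inf}+(\phi(0)-\phi_{\inf})\,\mathcal E(f).$$
It is therefore enough to find one $f\in\mathcal F_M$ with $\mathcal L(f)\le\phi_{\inf}+\xi$.

If $\phi$ is non-increasing, take $g$ within $\rho/2$ of $F_v$ by Lemma 5. For a large constant $C$ we have $\mathcal L(Cg/\rho)\le\phi(C/2)\le\phi_{\inf}+\xi/2$. Lemma 6 and the smoothness of $\phi$ then give the claim with $M=\rho^{-C}$.

Otherwise $\phi$ has a minimizer $z_\phi$, and $\mathcal L(f)\le\phi_{\inf}+\frac{K_3}2\|f-z_\phi y\|_{L_2(\nu)}^2$. By Lemma 6, it suffices to construct, for any constant $\gamma\in(0,1)$, a real function $g$ with
$$|g(x)-y|\le2\gamma\ \text{ on the support of }\nu,\qquad\log\mathcal N(g)\le C\rho^{-q}\log(1/\rho).\tag{9}$$
Let $\operatorname{ramp}(z)=\max\{-1,\min\{1,2z/\rho\}\}$.

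**The ball.** Take $g_0$ within $\rho/2$ of $F_v$ by Lemma 5. Take a polynomial $P$ of degree at most $C/\rho$ within $\gamma$ of the ramp on $[-K_1-1,K_1+1]$. By (8), the function $g=P\circ g_0$ satisfies (9) with $q=1$.

**The sphere.** Put $J=\lceil\rho^{-2/3}\rceil$. We split $F_v$ into a function of at most $J$ coordinates and a uniformly small remainder.

Given unit vectors $\bar x_1,\dots,\bar x_j$, let $v_j$ be the component of $v$ orthogonal to $\Psi_{\bar x_1},\dots,\Psi_{\bar x_j}$ in $L_2(\mu_0)$. If $|F_{v_j}(x)|>K_1/\sqrt J$ for some unit vector $x$, put $\bar x_{j+1}=x$. Since $\|\Psi_x\|\le K_1$, each step decreases $\|v_j\|^2$ by more than $1/J$. The process therefore stops with $j\le J$. We obtain
$$F_v=F_1+F_2,\qquad F_1=F_{v-v_j},\qquad F_2=F_{v_j},\qquad |F_2|\le K_1/\sqrt J\ \text{ on the sphere}.$$

The function $F_1$ is a linear combination of the $k_{NTK}(\bar x_i,\cdot)$. On the sphere, $k_{NTK}(\bar x_i,x)$ depends only on $\bar x_i^\top x$. Hence $F_1(x)$ depends only on $\Pi x$, the vector of coordinates of $x$ in an orthonormal basis of the span of the $\bar x_i$.

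Moreover, $F_1$ is $(K_1+K_2)$-Lipschitz, because $\|v-v_j\|\le1$ and $\|\Psi_x-\Psi_{x'}\|\le(K_1+K_2)\|x-x'\|$. For two unit vectors $x,x'$, we may align their components orthogonal to the span without changing $F_1$. The lengths of these components differ by at most $(2\|\Pi x-\Pi x'\|)^{1/2}$. Thus
$$|F_1(x)-F_1(x')|\le C\|\Pi x-\Pi x'\|^{1/2}.\tag{10}$$

We next localize in the variable $\Pi x$. Put $\lambda=c\rho^2/\sqrt J$ and $L=\lceil CJ/(\gamma\lambda^2)\rceil$. For the nodes $b_a=-\pi+2\pi a/L$, $1\le a\le L$, consider the Fejér kernels
$$\chi_a(z)=\frac{\sin^2(L(z-b_a)/2)}{L^2\sin^2((z-b_a)/2)}=\frac1L\sum_{|l|<L}\Big(1-\frac{|l|}L\Big)e^{il(z-b_a)}.$$
They are nonnegative and sum to one. For $|z|\le1$, those with $|b_a-z|>\lambda$ have total value at most $C/(L\lambda^2)$. Their tensor products $\chi_{\mathbf a}(\Pi x)$ form a partition of unity with at most $L^J$ members, each with $\mathcal N\le L^J$. Call $\mathbf a$ *near* $x$ if $\|b_{\mathbf a}-\Pi x\|_\infty\le\lambda$. By the choice of $L$, the indices that are not near $x$ have total weight at most $\gamma/3$.

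For each $\mathbf a$, let $m_{\mathbf a}$ be the value of $F_1$ at some unit vector to which $\mathbf a$ is near, or $0$ if there is none. By (10), $|m_{\mathbf a}-F_1(x)|\le\rho/4$ whenever $\mathbf a$ is near $x$.

Take $g_2$ within $\rho/4$ of $F_2$ by Lemma 5, so that $|g_2|\le R:=C/\sqrt J$ on the sphere. Let $P_{\mathbf a}$ be a polynomial within $\gamma$ of $\operatorname{ramp}(m_{\mathbf a}+\cdot)$ on $[-R,R]$. Its degree can be taken to be at most $CR/\rho\le C\rho^{-2/3}$. Define
$$g(x)=\sum_{\mathbf a}\chi_{\mathbf a}(\Pi x)\,P_{\mathbf a}(g_2(x)).$$

If $(x,y)$ lies in the support of $\nu$ and $\mathbf a$ is near $x$, then $y(m_{\mathbf a}+g_2(x))\ge\rho/2$, so $|P_{\mathbf a}(g_2(x))-y|\le\gamma$. For the other indices this difference is at most $3$. Hence $|g(x)-y|\le2\gamma$. Finally, (8) gives
$$\log\mathcal N(g)\le2J\log L+C\rho^{-2/3}\log(1/\rho)\le C\rho^{-2/3}\log(1/\rho),$$
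which proves (9) with $q=2/3$. ∎
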